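# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE MODULUS-TYPE INNER OUTER ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Hayami and Yin proved that their modulus-type inner outer iteration converges to the solution of the nonnegative constrained least squares (NNLS) problem when the matrix has full column rank and the inner problems are solved exactly or within an explicit relative tolerance. A short, self-contained proof of this theorem is given, with the same tolerance and the same convergence factor. The proof works directly with a minimizer and factors a difference of squares twice, as in the classical analysis of the Peaceman–Rachford method. It needs no equivalence with a complementarity problem or a fixed-point equation, no fixed-point theorem, and no eigenvalues. The same two identities give convergence to a solution for a matrix of any rank, provided that the relative inner tolerances are summable.

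**Key words.** least squares problems, nonnegative constraints, modulus method, inexact iteration, convergence

**AMS subject classifications.** 65F10, 65F20

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ and $b\in\mathbf R^m$, and consider the NNLS problem

$$\min_{x\in\mathbf R^n}\|Ax-b\|_2\quad\text{subject to}\quad x\ge 0. \tag{1.1}$$

Inequalities and absolute values of vectors are taken entry by entry. The modulus method removes the constraint by writing $x=z+|z|$, and iterates

$$(\Omega+A^{\mathrm T}A)z^{k+1}=(\Omega-A^{\mathrm T}A)|z^k|+A^{\mathrm T}b \tag{1.2}$$

with a positive diagonal matrix $\Omega$. It was introduced for linear complementarity problems (LCP) by van Bokhoven [3]. Dong and Jiang [4] added a scalar parameter, and Bai [1] developed the version with diagonal parameters and matrix splittings.

Zheng, Hayami and Yin [11] applied the method to (1.1), solving (1.2) by an inner least squares iteration. Their main theorem [11, Theorem 3.1] gives convergence for $A$ of full column rank under a relative bound on the inner residuals. The proof has four parts:

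1. Problem (1.1) is shown to be equivalent to an LCP by the Karush–Kuhn–Tucker conditions.
2. The LCP is converted into a fixed-point equation by a theorem from [1].
3. The iteration matrix is symmetrized by a diagonal scaling and bounded through its eigenvalues.
4. The inner residual is absorbed by the triangle inequality.

Related results follow a similar plan. Barrios, Ferreira and Németh [2, Theorem 4] treat the exact iteration for square nonsingular $A$ and $\Omega=I$, using Moreau's decomposition, eigenvalues and Banach's fixed-point theorem. Yu, Chen and Han [10] allow relative inner errors for generalized absolute value equations, assuming that a solution exists and that a norm condition holds.

In this paper, the first three parts are replaced by one derivative along a segment and two uses of the identity $\|u\|^2-\|v\|^2=(u+v,u-v)$. The fourth part takes one line and is kept from [11].

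The use of this identity is classical. For the linear step it is Kellogg's lemma [5]. Its use in both half-steps, with reference vectors formed from a solution and the operator value at that solution, is the device of Lions and Mercier [6] for the exact Peaceman–Rachford iteration. It applies here because $z\mapsto|z|$ is the reflection in the nonnegative orthant. The contribution of this paper is to show that the device removes both reformulations and the spectral analysis from the proof of the full theorem of [11]. No result of the papers above is assumed.

Section 2 recalls the method, and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats arbitrary rank under summable tolerances. Section 5 contains concluding remarks.

## 2. Modulus Iterative Method.

Fix a positive diagonal matrix $\Omega$, and set

$$M=\Omega+A^{\mathrm T}A,\qquad N=\Omega-A^{\mathrm T}A.$$

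The matrix $M$ is positive definite, and hence nonsingular. Throughout,

$$(u,v)=u^{\mathrm T}\Omega v,\qquad \|u\|=\sqrt{(u,u)},$$

and $\|X\|$ is the induced matrix norm. These norms are written $\|u\|_\Omega$ and $\|X\|_{\Omega^{1/2},2}$ in [11]. The constants of [11] are

$$\delta=\|M^{-1}N\|,\qquad \tau=\|M^{-1}\|\,\|M\|,\qquad \mu=\|M^{-1}\|\,\|N\|.$$

The method [11, Algorithm 2.2] can be stated as follows.

**ALGORITHM 2.1. Modulus-Type Inner Outer Iteration**

1. *Choose $z^0\in\mathbf R^n$ and put $x^0=z^0+|z^0|$.*
2. *For $k=0,1,2,\ldots$*
3. &emsp;*Find an approximate minimizer $w^{k+1}$ of $\|Aw-(b-Ax^k)\|_2^2+\|w-(|z^k|-z^k)\|^2$.*
4. &emsp;*Put $z^{k+1}=z^k+w^{k+1}$ and $x^{k+1}=z^{k+1}+|z^{k+1}|$.*
5. *Endfor*

The normal equations in step 3 are $Mw=-\varepsilon^k$, where

$$\varepsilon^k=Mz^k-N|z^k|-A^{\mathrm T}b \tag{2.1}$$

is the outer residual. In terms of the inner residual $e^k=Mw^{k+1}+\varepsilon^k$, one step of the algorithm is

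$$Mz^{k+1}=N|z^k|+A^{\mathrm T}b+e^k. \tag{2.2}$$

An exact inner solution corresponds to $e^k=0$.

## 3. Convergence Analysis.

Let $x^*$ be any solution of (1.1), and put $g=\Omega^{-1}A^{\mathrm T}(Ax^*-b)$. Since $x^k\ge0$, the function $t\mapsto\frac12\|A(x^*+t(x^k-x^*))-b\|_2^2$ on $[0,1]$ is smallest at $t=0$. Its derivative there is therefore nonnegative:

$$(x^k-x^*,g)\ge0. \tag{3.1}$$

Define

$$u^k=z^k-\tfrac12(x^*-g),\qquad v^k=|z^k|-\tfrac12(x^*+g).$$

Because $M(x^*-g)-N(x^*+g)=2A^{\mathrm T}Ax^*-2\Omega g=2A^{\mathrm T}b$, the definition of $x^k$ and equations (2.1), (2.2) become

$$x^k-x^*=u^k+v^k,\qquad \varepsilon^k=Mu^k-Nv^k,\qquad Mu^{k+1}=Nv^k+e^k. \tag{3.2}$$

**3.1. Estimate of one step.** This subsection makes no assumption on the rank of $A$. Since $\Omega$ is diagonal and $(|t|+t)(|t|-t)=0$ for real $t$, we have $(x^k,|z^k|-z^k)=0$. Hence

$$
\begin{aligned}
\|u^k\|^2-\|v^k\|^2&=\bigl(x^k-x^*,\;g-(|z^k|-z^k)\bigr)\\
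&=(x^k-x^*,g)+(x^*,|z^k|-z^k)\;\ge\;0,
\end{aligned}\tag{3.3}
$$

by (3.1) and the nonnegativity of $x^*$ and $|z^k|-z^k$.

Next, let $v\in\mathbf R^n$ and $p=M^{-1}Nv$. Rearranging $Mp=Nv$ and then multiplying by $(v+p)^{\mathrm T}$ gives

$$\Omega(v-p)=A^{\mathrm T}A(v+p),\qquad \|v\|^2-\|p\|^2=\|A(v+p)\|_2^2. \tag{3.4}$$

In particular, $\delta\le1$.

Finally, if $\|e^k\|\le\gamma_k\|\varepsilon^k\|$ with $\gamma_k\ge0$, then (3.2) and (3.3) yield

$$\|u^{k+1}\|\le\delta\|v^k\|+\gamma_k\|M^{-1}\|\,\|Mu^k-Nv^k\|\le\bigl(\delta+\gamma_k(\tau+\mu)\bigr)\|u^k\|. \tag{3.5}$$

**3.2. Full column rank case.** The theorem of Zheng, Hayami and Yin now follows.

**THEOREM 3.1** ([11, Theorem 3.1]). *Let $A$ have full column rank, and let $\Omega$ be a positive diagonal matrix. Then (1.1) has a unique solution $x^*$, and $\delta<1$. For every $z^0$, the iterates $x^k$ of Algorithm 2.1 converge to $x^*$ in each of the following cases:*

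- *the inner problems are solved exactly;*
- *there are $\alpha\in[0,1)$ and an integer $k_0\ge0$ such that, for all $k\ge k_0$,*

$$\|e^k\|\le\gamma_k\|\varepsilon^k\|\quad\text{with}\quad 0\le\gamma_k\le\frac{\alpha(1-\delta)}{\tau+\mu}.$$

*Proof.* A solution $x^*$ exists because the feasible set is closed and the objective is continuous and tends to infinity with $\|x\|$.

If $\|p\|=\|v\|$ in (3.4), then $v+p=0$ by the rank assumption. The first equation in (3.4) then gives $v-p=0$, so $v=0$. Since the norm $\delta$ is attained at a unit vector, $\delta<1$.

The exact case is the case $k_0=0$, $\alpha=\gamma_k=0$. Put $\theta=\delta+\alpha(1-\delta)<1$. By (3.2), (3.3) and (3.5), for $k>k_0$,

$$\|x^k-x^*\|\le2\|u^k\|\le2\,\theta^{\,k-k_0}\|u^{k_0}\|\longrightarrow0.$$

The solution $x^*$ was arbitrary, and the exact iteration from a given $z^0$ has only one limit. Hence the solution is unique. ∎

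The factor $\theta=\alpha+(1-\alpha)\delta$ is the one obtained in [11, Section 3.3].

## 4. Rank-Deficient Case.

If $Av=0$ for some $v\ne0$, then $Mv=Nv$, so $\delta=1$. In this case even the exact iterates $z^k$ may fail to converge. For example, take $A=(1\;\;1)$, $b=-1$ and $\Omega=I$. Then (1.2) interchanges $(0,-1)^{\mathrm T}$ and $(-1,0)^{\mathrm T}$. Both vectors, however, give the solution $x=0$.

Convergence on rank-deficient problems was observed, without proof, in [11, Section 5.3]. Yang and Huang [9] have since reported a convergence result for a modulus method applied to a symmetric positive semidefinite LCP from image processing, so no priority is claimed here for the exact case. The next theorem shows that (3.3) and (3.4) suffice for every $A$ when the tolerances are summable. The last step of its proof is the standard argument of Opial [7].

**THEOREM 4.1.** *Let $A$ have any rank, and let $\Omega$ be a positive diagonal matrix. Suppose that $\|e^k\|\le\gamma_k\|\varepsilon^k\|$ for all $k$, where $\gamma_k\ge0$ and $\sum_k\gamma_k<\infty$. Then, for every $z^0$, the iterates $x^k$ of Algorithm 2.1 converge to a solution of (1.1).*

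*Proof.* A finitely generated convex cone is closed [8, Theorem 19.1]. Hence $\{Ax:x\ge0\}$ contains a point nearest to $b$, and (1.1) has a solution. Fix any solution $x^*$, and use the notation of Section 3.

By (3.5) and $\delta\le1$,

$$\|u^k\|\le\|u^0\|\prod_{j\ge0}\bigl(1+\gamma_j(\tau+\mu)\bigr)<\infty.$$

Thus $x^k$ and $\varepsilon^k$ are bounded by (3.2) and (3.3), and the numbers $\eta_k=\|M^{-1}e^k\|$ are summable. Put $p^k=M^{-1}Nv^k$. Then $\|u^{k+1}-p^k\|=\eta_k$, and

$$\|u^{k+1}\|-\eta_k\le\|p^k\|\le\|v^k\|\le\|u^k\|.$$

It follows that $\|u^k\|+\sum_{j\ge k}\eta_j$ is nonincreasing, and that $\|u^k\|$, $\|v^k\|$ and $\|p^k\|$ have a common limit.

The second equation in (3.4) now gives $A(v^k+p^k)\to0$, and the first gives $v^k-p^k\to0$. Therefore $Av^k\to0$ and $Ap^k\to0$, and so $Au^k\to0$ as well. By (3.2),

$$Ax^k\to Ax^*. \tag{4.1}$$

Since $x^k\ge0$, every cluster point of $\{x^k\}$ solves (1.1).

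It remains to show that there is only one cluster point. For every solution $x^*$, the quantity

$$\|x^k-x^*\|^2+\bigl\|g-(|z^k|-z^k)\bigr\|^2=2\|u^k\|^2+2\|v^k\|^2$$

converges. By (4.1), the vector $Ax^*$, and hence $g$, is the same for all solutions. So if $x'$ and $x''$ are cluster points, then $\|x^k-x'\|^2-\|x^k-x''\|^2$ converges. Along subsequences tending to $x'$ and to $x''$, its limits are $-\|x'-x''\|^2$ and $\|x'-x''\|^2$, respectively. Thus $x'=x''$, and the bounded sequence $\{x^k\}$ converges. ∎

Theorem 4.1 covers exact inner solutions and tolerances such as $\gamma_k=10^{-2}/(k+1)^2$, which require no knowledge of $\delta$, $\tau$ or $\mu$. It does not cover the nonsummable tolerance $10^{-2}/k$ used in the experiments of [11].

## 5. Concluding Remarks.

The convergence theorem of [11] for matrices of full column rank was derived from the two identities (3.3) and (3.4), with its original tolerance and convergence factor. The first identity, together with (3.1), replaces the passage through the LCP and the fixed-point equation, namely Theorems 2.1 and 2.4, Corollary 2.3 and Appendix A of [11]. The second replaces the scaling and the eigenvalue analysis. Neither identity depends on the rank, and together they also give convergence for any rank under summable tolerances. The optimal choice of the parameter and the hybrid active set method are separate results of [11] and were not considered.
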